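\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Bh}{\mathcal{B}_h}

\title{A short convergence proof for the stochastic moving ball approximation method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence rates of the Stochastic Moving Ball Approximation (SMBA) method of Singh and Necoara, under their hypotheses. The random constraint step enters through two facts only: it moves away from no feasible point, and it contracts the mean square distance to the feasible set. For a convex objective, the first fact gives the optimality estimate and the second gives the feasibility estimate. For a strongly convex objective, the two errors satisfy the same recurrence up to a contraction factor. One induction then bounds their mean squares by $\Oh(k^{-1})$ and $\Oh(k^{-2})$, for the last iterate as well as for the average. One constant in the original feasibility estimate for convex objectives is incorrect. We give a counterexample and prove that estimate with an asymptotically sharp constant. A second example shows that the relaxation parameter cannot in general be taken in $[1,2)$.
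\end{abstract}

\section{Introduction}

This paper concerns the convex program
\begin{equation}\label{eq:prob}
 f^*=\min_{x\in\Y} f(x)\quad\text{subject to}\quad h(x,\xi)\le 0\quad\forall\xi\in\Omega .
\end{equation}
Here $f:\R^n\to\R$ is convex, the functions $h(\cdot,\xi):\R^n\to\R$ are convex and smooth, and $\Y\subseteq\R^n$ is a closed convex set onto which one can project cheaply. The index set $\Omega$ may be infinite.

\medskip
\noindent\textit{Motivation.}
When $\Omega$ is large, one wants to inspect a single constraint per iteration. The SMBA method of Singh and Necoara \cite{SinNec:24}, a randomized relative of the moving balls method \cite{AusTeb:10}, does so. It follows each subgradient step by a relaxed projection onto a ball that approximates one sampled constraint. The main results of \cite{SinNec:24} are Theorems 9 and 11 (we use the numbering of the arXiv version). They give, for averaged iterates, the rate $\Oh(k^{-1/2})$ up to a logarithm when $f$ is convex, and the rate $\Oh(k^{-1})$ when $f$ is strongly convex. The proofs rest on six lemmas and address two difficulties: the ball can be empty, and the gap $f(x_k)-f^*$ can be negative because $x_k$ is infeasible. Our aim is to settle both with as little machinery as possible.

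\medskip
\noindent\textit{Related work.}
The distance inequality for a subgradient step on a violated constraint is due to Polyak \cite{Pol:69}, and Nedi\'c \cite{Ned:11} combined random steps of this kind with minimization. The analyses in \cite{WanChe:15,NedNec:19,SinNec:24} all treat the negative gap by absorption. The constraint step leaves a negative multiple of the squared distance to the feasible set in the optimality recurrence. This term is first transferred from the intermediate point to an iterate. It is then used, through Young's inequality with a suitable parameter, to cancel the effect of infeasibility on the gap. What remains is a gap at the \emph{projected} iterate. In the strongly convex case, \cite{SinNec:24} returns to the actual iterates by a quadratic growth inequality and a second averaged sequence.

Wang and Bertsekas \cite{WanBer:16} introduced the view of optimality and feasibility as two coupled processes, and the proofs closest to ours take this view. For exact random projections, Wang, Chen, Liu and Gu \cite{WanChe:15} prove an optimality recurrence by absorption and a feasibility recurrence by a separate argument. Their optimality rate in the strongly convex case is $\Oh(k^{-1}\ln k)$. For a proximal method with smooth objective, Patrascu and Necoara \cite{PatNec:18} first estimate the root mean square distance to the feasible set and then insert the estimate into the optimality recurrence. The recent work of Chakraborty and Nedi\'c \cite{ChaNed:26} also notes the negative gap, and controls it by taking many constraint steps per iteration, which SMBA does not do.

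We borrow from several of these papers. The contraction in Lemma~\ref{lem:step} appears for Polyak steps in \cite{NedNec:19}. Recurrence \eqref{eq:convexrec} is essentially that of \cite[Theorem 1]{WanChe:15}, and the use of root mean squares follows \cite{PatNec:18}. Telescoping with polynomial weights for the stepsize $2/(\mu(k+1))$ is standard, see \cite{LacSch:12}.

\medskip
\noindent\textit{Contributions.}

$(i)$ We prove the rates without absorption. The negative term is simply discarded from the optimality recurrence. In the strongly convex case we apply the usual subgradient inequality at two reference points, the optimum and the projection of the iterate. This gives two recurrences with the \emph{same} additive term, and a one-line induction step shows that this term is bounded. The transfer inequality, the Young parameter, quadratic growth and the projected averages all disappear. In contrast to \cite{WanChe:15,PatNec:18}, the feasibility recurrence needs no derivation of its own in this case.

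$(ii)$ One identity describes the SMBA step for empty and nonempty balls alike, so the convergence analysis never distinguishes between them.

$(iii)$ The shorter proof gives more. In the convex case the optimality estimate holds for every realization, and the feasibility rate improves from $\Oh(k^{-1/2}\ln k)$ to $\Oh(k^{-1}\ln^2k)$. In the strongly convex case both rates hold for the last iterate.

$(iv)$ Of the four inequalities in Theorems 9 and 11 of \cite{SinNec:24}, we recover three as stated, including their dependence on the problem constants. The fourth, the convex feasibility estimate, is false as stated. We prove it with one constant corrected, and we show that its original form holds for all large $k$ whenever its right-hand side tends to zero. We also answer in the negative the question in \cite{SinNec:24} of extending the analysis to $\beta\in[1,2)$.

\medskip
\noindent\textit{Content.}
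Sections~\ref{sec:ass} and~\ref{sec:alg} recall the hypotheses and the method. Section~\ref{sec:conv} proves the rates, and Section~\ref{sec:ex} contains the two examples.

\section{Notations and assumptions}\label{sec:ass}

Let $\X=\{x\in\Y: h(x,\xi)\le0\ \forall\xi\in\Omega\}$ be the feasible set of \eqref{eq:prob}, and let $\X^*$ be the optimal set, which is assumed nonempty. We write $\Pi_{\mathcal Z}$ for the projection onto a closed convex set $\mathcal Z$, and
\[
 d(x)=\|x-\Pi_\X(x)\|
\]
for the distance to $\X$, which is a convex function. Further, $(a)_+=\max(a,0)$, and $\nabla f(x)$ is a chosen subgradient of $f$ at $x$. The set $\Omega$ carries a probability distribution $\mathbf P$. The following hypotheses are those of \cite{SinNec:24}.

\begin{assumption}\label{as:f}
For some $\mu\ge0$,
\[
 f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac\mu2\|y-x\|^2\quad\forall x,y\in\Y .
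\]
\end{assumption}

\begin{assumption}\label{as:h}
Each $h(\cdot,\xi)$ is convex and differentiable, and its gradient is Lipschitz on $\Y$ with a constant $L_\xi>0$.
\end{assumption}

\begin{assumption}\label{as:reg}
For some $c>0$,
\[
 d^2(y)\le c\,\E_\xi\big[(h(y,\xi))_+^2\big]\quad\forall y\in\Y .
\]
\end{assumption}

\section{The stochastic moving ball approximation algorithm}\label{sec:alg}

The method of \cite{SinNec:24} takes a point $x_0\in\Y$, deterministic stepsizes $\alpha_k>0$ and a relaxation parameter $\beta>0$.

\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Algorithm 1 (SMBA).} For $k\ge0$:
\begin{enumerate}
\item Set $v_k=\Pi_\Y(x_k-\alpha_k\nabla f(x_k))$.
\item Draw $\xi_k\sim\mathbf P$ independently of the past. Put $h_k=h(v_k,\xi_k)$, $g_k=\nabla h(v_k,\xi_k)$ and $L_k=L_{\xi_k}$.
\item If $h_k\le0$, set $x_{k+1}=v_k$. Otherwise compute
\[
 R_k=\frac{\|g_k\|^2}{L_k^2}-\frac{2h_k}{L_k},\qquad
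 s_k=\frac{\sqrt{(R_k)_+}}{\|g_k\|/L_k},\qquad
 p_k=\frac{L_kh_k}{1-s_k},
\]
and set $x_{k+1}=\Pi_\Y\big(v_k-\beta\,(h_k/p_k)\,g_k\big)$.
\end{enumerate}}}
\end{center}

The moving ball has center $v_k-g_k/L_k$ and squared radius $R_k$, and it is empty when $R_k<0$. Step 3 is well defined. Indeed, if $h_k>0$, then $v_k$ does not minimize the convex function $h(\cdot,\xi_k)$, so $g_k\ne0$ and $0\le s_k<1$.

As in \cite{SinNec:24}, we assume that there are positive constants such that, along the iterates,
\begin{equation}\label{eq:bounds}
 \|\nabla f(x_k)\|\le B_f,\quad \|\nabla f(\Pi_\X(x_k))\|\le\bar B_f,\quad
 \|\nabla h(v_k,\xi)\|\le B_h,\quad |h(v_k,\xi)|\le M_h
\end{equation}
for all $k\ge0$ and $\xi\in\Omega$, and that $\Bh^2=\max(B_h^2,\,M_h\sup_\xi L_\xi)$ is finite. Assumptions \ref{as:f}--\ref{as:reg} and these bounds are in force from now on. The next lemma is all that we need to know about the balls.

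\begin{lemma}\label{lem:p}
If $h_k>0$, then $\frac12\|g_k\|^2\le p_k\le\Bh^2$.
\end{lemma}

\begin{proof}
Since $1-s_k^2=\min(1,\,2L_kh_k/\|g_k\|^2)$, we have
\[
 p_k=(1+s_k)\max\Big(L_kh_k,\ \tfrac12\|g_k\|^2\Big).
\]
This gives the lower bound. Also $s_k<1$, and $s_k=0$ when the first entry attains the maximum. Hence $p_k\le\max(L_kh_k,\|g_k\|^2)\le\Bh^2$.
\end{proof}

\section{Convergence analysis of SMBA}\label{sec:conv}

Throughout this section $\beta\in(0,1)$. Put $x^*=\Pi_{\X^*}(x_0)$ and
\[
 \rho=\frac{2\beta(1-\beta)}{c\,\Bh^2},\qquad
 r_k=\big(\E\|x_k-x^*\|^2\big)^{1/2},\qquad
 \delta_k=\big(\E\,d^2(x_k)\big)^{1/2}.
\]
Note that $\delta_k\le r_k$. We begin with the two properties of the constraint step.

\begin{lemma}\label{lem:step}
For every $k\ge0$,
\[
 \|x_{k+1}-y\|\le\|v_k-y\|\quad\forall y\in\X,
 \qquad\text{and}\qquad
 \delta_{k+1}^2\le(1-\rho)\,\E\,d^2(v_k).
\]
\end{lemma}

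\begin{proof}
Let $y\in\X$. Convexity gives $\langle g_k,v_k-y\rangle\ge h_k-h(y,\xi_k)\ge h_k$. If $h_k>0$, the nonexpansiveness of $\Pi_\Y$ and the lower bound in Lemma~\ref{lem:p} therefore yield
\[
 \|x_{k+1}-y\|^2
 \le\|v_k-y\|^2-2\beta\frac{h_k^2}{p_k}+\beta^2\frac{h_k^2\|g_k\|^2}{p_k^2}
 \le\|v_k-y\|^2-2\beta(1-\beta)\frac{h_k^2}{p_k}.
\]
By the upper bound, $\|x_{k+1}-y\|^2\le\|v_k-y\|^2-\rho c\,(h_k)_+^2$, and this also holds when $h_k\le0$. The first claim follows. For the second, take $y=\Pi_\X(v_k)$, average over $\xi_k$ using Assumption~\ref{as:reg}, and take the full expectation.
\end{proof}

If $\rho>1$, the lemma forces every $v_k$ to be feasible almost surely, and SMBA reduces to the projected subgradient method. We leave this degenerate case to Appendix~\ref{app} and assume $\rho\le1$.

For the objective step we use the usual subgradient inequality. Expanding the square and applying Assumption~\ref{as:f}, we get for all $y\in\Y$
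\begin{equation}\label{eq:sub}
\begin{split}
 \|v_k-y\|^2&\le\|x_k-\alpha_k\nabla f(x_k)-y\|^2\\
 &\le(1-\mu\alpha_k)\|x_k-y\|^2+2\alpha_k\big(f(y)-f(x_k)\big)+\alpha_k^2B_f^2 .
\end{split}
\end{equation}

\subsection{Convergence rates under a convex objective}

For $k\ge1$ define
\[
 S_k=\sum_{t=0}^{k-1}\alpha_t,\qquad Q_k=\sum_{t=0}^{k-1}\alpha_t^2,\qquad
 \hat x_k=\frac1{S_k}\sum_{t=0}^{k-1}\alpha_tx_t .
\]

\begin{theorem}\label{th:convex}
Let $\mu=0$. For any positive stepsizes and any $k\ge1$,
\[
 f(\hat x_k)-f^*\le\frac{r_0^2+B_f^2Q_k}{2S_k},
 \qquad
 \E\,d^2(\hat x_k)\le\frac{2Q_k}{\rho S_k^2}\Big(\delta_0^2+\frac2\rho B_f^2Q_k\Big).
\]
The first inequality holds for every realization of the samples.
\end{theorem}

\begin{proof}
The first part of Lemma~\ref{lem:step} and \eqref{eq:sub}, both with $y=x^*$, give
\[
 2\alpha_t\big(f(x_t)-f^*\big)\le\|x_t-x^*\|^2-\|x_{t+1}-x^*\|^2+\alpha_t^2B_f^2 .
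\]
Summing over $t<k$ and using the convexity of $f$ proves the first inequality.

Next, $d(v_t)\le\|v_t-\Pi_\X(x_t)\|\le d(x_t)+\alpha_tB_f$. The second part of Lemma~\ref{lem:step} and the triangle inequality in $L^2$ give
\[
 \delta_{t+1}\le\sqrt{1-\rho}\,(\delta_t+\alpha_tB_f)
 \le\Big(1-\frac\rho2\Big)\delta_t+\frac\rho2\cdot\frac{2\alpha_tB_f}{\rho}.
\]
The right-hand side is a convex combination, so
\begin{equation}\label{eq:convexrec}
 \delta_{t+1}^2\le\Big(1-\frac\rho2\Big)\delta_t^2+\frac2\rho\alpha_t^2B_f^2 .
\end{equation}
Summation yields $\frac\rho2\sum_{t<k}\delta_t^2\le\delta_0^2+\frac2\rho B_f^2Q_k$. Finally, $d^2(\hat x_k)\le Q_kS_k^{-2}\sum_{t<k}d^2(x_t)$ by the convexity of $d$ and the Cauchy--Schwarz inequality.
\end{proof}

For comparison, Theorem 9 of \cite{SinNec:24} asserts, for nonincreasing stepsizes and with $C=1+\rho$, that
\begin{align}
 \E[f(\hat x_k)-f^*]&\le\frac{r_0^2+CB_f^2Q_k}{2S_k},\label{eq:SNopt}\\
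 \E\,d^2(\hat x_k)&\le\frac{2\alpha_0}{\rho}\cdot\frac{r_0^2+CB_f^2Q_k}{S_k}.\label{eq:SNfeas}
\end{align}
Theorem~\ref{th:convex} gives \eqref{eq:SNopt} even with $C=1$. Since $Q_k\le\alpha_0S_k$, it gives \eqref{eq:SNfeas} for all $k$ with $C=2/\rho$. Section~\ref{sec:ex1} shows that $C=1+\rho$ is too small in general and that $2/\rho$ is asymptotically sharp. Theorem~\ref{th:convex} also gives \eqref{eq:SNfeas} with $C=1$ as soon as $Q_k/S_k\le\rho\alpha_0/2$. Thus the original inequality holds for all large $k$ whenever its right-hand side tends to zero.

The two stepsize rules considered in \cite{SinNec:24} are, up to a shift of the index, as follows, with $a>0$.
\begin{enumerate}
\item For $\alpha_k=a/(\sqrt{k+2}\,\ln(k+2))$, the sums $Q_k$ are bounded and $S_k\ge k\alpha_{k-1}$.
\item For $\alpha_k=a/\sqrt{k+1}$, we have $Q_k\le a^2(1+\ln k)$ and $S_k\ge a\sqrt k$.
\end{enumerate}
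In both cases $f(\hat x_k)-f^*\le\Oh(k^{-1/2}\ln k)$ and $\E\,d^2(\hat x_k)=\Oh(k^{-1}\ln^2k)$. If the horizon $k$ is fixed in advance, the constant stepsize $a/\sqrt k$ removes the logarithms.

\subsection{Convergence rates under a strongly convex objective}

Now let $\mu>0$ and $\alpha_k=\frac{2}{\mu(k+1)}$. Put
\[
 b=\frac{2B_f}{\mu},\qquad \bar b=\frac{2\bar B_f}{\mu},\qquad
 e_k=2\bar b\,(k+1)\delta_k+b^2 .
\]
The same term $e_k$ drives both errors.

\begin{lemma}\label{lem:rec}
For every $k\ge0$,
\begin{align}
 (k+1)^2r_{k+1}^2&\le(k^2-1)r_k^2+e_k,\label{eq:recr}\\
 (k+1)^2\delta_{k+1}^2&\le(1-\rho)\big[(k^2-1)\delta_k^2+e_k\big].\label{eq:recd}
\end{align}
\end{lemma}

\begin{proof}
Let $y$ be either $x^*$ or $\Pi_\X(x_k)$. In both cases
\[
 f(y)-f(x_k)\le f(\Pi_\X(x_k))-f(x_k)\le\bar B_f\,d(x_k),
\]
by convexity and \eqref{eq:bounds}. Since $\E\,d(x_k)\le\delta_k$, inequality \eqref{eq:sub} gives
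\[
 (k+1)^2\,\E\|v_k-y\|^2\le(k^2-1)\,\E\|x_k-y\|^2+e_k .
\]
For $y=x^*$ apply the first part of Lemma~\ref{lem:step}. For $y=\Pi_\X(x_k)$ apply the second part, noting that $d(v_k)\le\|v_k-y\|$.
\end{proof}

The average used in this case is
\[
 \hat x_k=\frac1{\bar S_k}\sum_{t=0}^{k-1}(t+1)^2x_t,\qquad
 \bar S_k=\sum_{t=0}^{k-1}(t+1)^2=\frac{k(k+1)(2k+1)}6 .
\]

\begin{theorem}\label{th:strong}
Let $\mu>0$, $\alpha_k=\frac2{\mu(k+1)}$ and $K=(b+4\bar b/\sqrt\rho)^2$. For every $k\ge1$,
\begin{align}
 \E\|x_k-x^*\|^2&\le\frac Kk, &
 \E\,d^2(x_k)&\le\frac K{\rho k^2},\label{eq:last}\\
 \E\|\hat x_k-x^*\|^2&\le\frac{6K}{2k+1}, &
 \E\,d^2(\hat x_k)&\le\frac{24K}{\rho(k+1)(2k+1)}.\label{eq:avg}
\end{align}
\end{theorem}

\begin{proof}
We show by induction that $e_k\le K$ for all $k$. At $k=0$, inequality \eqref{eq:recr} gives $\delta_0^2\le r_0^2\le e_0$. As $b^2\le e_0$ too, we get $e_0=2\bar b\delta_0+b^2\le(2\bar b+b)\sqrt{e_0}$, and so $e_0\le K$.

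Let $k\ge1$ and suppose that $e_t\le K$ for all $t<k$. Iterating \eqref{eq:recr} and \eqref{eq:recd} gives
\begin{equation}\label{eq:ind}
 k^2r_k^2\le kK,\qquad k^2\delta_k^2\le K\sum_{j\ge0}(1-\rho)^j=\frac K\rho .
\end{equation}
Therefore
\[
 e_k\le4\bar b\,k\delta_k+b^2\le\Big(\frac{4\bar b}{\sqrt\rho}+b\Big)\sqrt K=K .
\]
This closes the induction, and \eqref{eq:ind} is \eqref{eq:last}.

Together with $\delta_0^2\le r_0^2\le K$, the bounds \eqref{eq:last} show that $(t+1)^2r_t^2\le2K(t+1)$ and $(t+1)^2\delta_t^2\le4K/\rho$ for all $t\ge0$. Sum over $t<k$ and divide by $\bar S_k$. The convexity of $\|\cdot-x^*\|^2$ and of $d^2$ then gives \eqref{eq:avg}.
\end{proof}

In our notation, Theorem 11 of \cite{SinNec:24} asserts that
\[
 \E\|\hat x_k-x^*\|^2\le\Oh\Big(\frac{\hat C}{\mu^2(k+1)}+\frac{\hat C}{\rho\mu^2(k+1)^2}\Big),
 \qquad
 \E\,d^2(\hat x_k)\le\Oh\Big(\frac{\hat C}{\rho\mu^2(k+1)^2}\Big),
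\]
where $\hat C=4\bar B_f^2/\rho+(1+\rho)B_f^2$. The Cauchy--Schwarz inequality gives $K\le5(b^2+4\bar b^2/\rho)\le20\hat C/\mu^2$. Hence \eqref{eq:avg} implies both estimates with absolute constants, and the second term of the first estimate is not needed.

\section{Two examples}\label{sec:ex}

The examples are not used in the proofs above. In both of them $n=1$ and $\Y=\R$.

\subsection{The constant in the convex feasibility estimate}\label{sec:ex1}

The derivation of \eqref{eq:SNfeas} in \cite{SinNec:24} drops the term $\E[f(\hat x_k)-f^*]$ from the left-hand side of an inequality, although this term can be negative. The conclusion itself fails with $C=1+\rho$.

Take $f(x)=-x$ and the single constraint $h(x)=(x^2-1)/2$, with $L=1$. Then $\X=[-1,1]$, $x^*=1$ and $B_f=\bar B_f=1$, and Assumption~\ref{as:reg} holds with $c=1$. Let $\beta\in(0,1)$, $x_0=1$ and $\alpha_k=\beta^2$. The moving ball is $\X$ itself, and the iteration reads
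\[
 v_k=x_k+\beta^2,\qquad x_{k+1}-1=(1-\beta)(v_k-1).
\]
Thus $x_k$ increases to $1+\beta(1-\beta)$, and $1<v_k\le1+\beta$. We may take $B_h=1+\beta$ and $M_h=\beta+\beta^2/2$, so that $\rho=2\beta(1-\beta)/(1+\beta)^2$.

As $k\to\infty$, the left-hand side of \eqref{eq:SNfeas} tends to $\beta^2(1-\beta)^2$, while the right-hand side equals $2C\beta^4/\rho$. So \eqref{eq:SNfeas} can hold for all $k$ only if
\[
 C\ge\frac2\rho\Big(\frac{1-\beta}{1+\beta}\Big)^4 .
\]
For $\beta=1/10$ this requires $C>6$, whereas $1+\rho<1.15$. As $\beta\to0$, the lower bound is asymptotic to the constant $2/\rho$ obtained from Theorem~\ref{th:convex}.

\subsection{The range of the relaxation parameter}

Singh and Necoara observe good numerical behavior for $\beta\in[1,2)$ and ask whether the analysis can cover such values. Under Assumptions \ref{as:f}--\ref{as:reg} and \eqref{eq:bounds} alone, it cannot.

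Fix $\beta\in[1,2)$. Let $f\equiv0$, $\Omega=\{-1,1\}$, $\mathbf P(\xi=1)=1/3$ and
\[
 h(x,\xi)=\xi x+\tfrac12(|x|-1)_+^2,\qquad L_\xi=1 .
\]
Then $\X=\{0\}$, and Assumption~\ref{as:reg} holds with $c=3$. Start from $x_0=\beta/2$, and suppose that $|x_k|=\beta/2$. We have $v_k=x_k$. If $x_k=-\xi_k\beta/2$, the sampled constraint is satisfied and the point stays in place. If $x_k=\xi_k\beta/2$, then $R_k=1-\beta\le0$, so $p_k=h_k$ and $x_{k+1}=x_k-\beta\xi_k$. In either case
\[
 x_{k+1}=-\xi_k\beta/2 .
\]
The iterates are bounded, so \eqref{eq:bounds} holds. However, $\E x_k\ge\beta/6$ for all $k$. Every average $\hat x_k$ with deterministic weights therefore satisfies $\E\,d^2(\hat x_k)\ge\beta^2/36$, whatever the stepsizes.

\section{Conclusions}

The rates of SMBA follow from the subgradient inequality \eqref{eq:sub} and the two properties in Lemma~\ref{lem:step}. In the strongly convex case one bounded term drives both rescaled errors. It accumulates in \eqref{eq:recr} and is damped geometrically in \eqref{eq:recd}, which accounts for the two rates $k^{-1}$ and $k^{-2}$. Since the balls play no role after Lemma~\ref{lem:step}, Theorems \ref{th:convex} and~\ref{th:strong} hold for any random constraint step with values in $\Y$ that has these two properties.

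\appendix
\section{Two boundary cases}\label{app}

\noindent\textit{The case $\rho>1$.}
We check that the estimates of \cite{SinNec:24} hold here with their original constants. Lemma~\ref{lem:step} gives $v_0\in\X$ and $\delta_k=0$ for $k\ge1$. In particular, $\delta_0\le\|x_0-v_0\|\le\alpha_0B_f$.

If $\mu=0$, the optimality estimate of Theorem~\ref{th:convex} is unaffected, since its proof does not involve $\rho$. Moreover, $\E\,d^2(\hat x_k)\le\alpha_0\delta_0^2/S_k\le\alpha_0B_f^2Q_k/S_k$, which implies \eqref{eq:SNfeas} with $C=1+\rho$.

If $\mu>0$, then $\delta_0\le b$, so for all $k$
\[
 e_k\le K':=b^2+2b\bar b\le4\hat C/\mu^2 .
\]
Inequality \eqref{eq:recr} does not involve $\rho$, and it gives the optimality estimates of Theorem~\ref{th:strong} with $K'$ in place of $K$. Finally, $\E\,d^2(\hat x_k)\le b^2/\bar S_k\le4\hat C/(\rho\mu^2\bar S_k)$.

\medskip
\noindent\textit{A starting point outside $\Y$.}
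The statement of the algorithm in \cite{SinNec:24} allows any $x_0\in\R^n$, although the analysis there uses $x_0\in\Y$. The rates persist without this condition. We may assume $\rho\le1$, since Lemma~\ref{lem:step} remains true when $\rho$ is decreased. The proof of Theorem~\ref{th:convex} is unchanged, because $f$ is convex on all of $\R^n$. If $\mu>0$, Assumption~\ref{as:f} at the point $x_1\in\Y$ gives
\[
 \tfrac\mu2\|x_1-x^*\|^2\le f^*-f(x_1)+B_f\|x_1-x^*\|\le(\bar B_f+B_f)\|x_1-x^*\| .
\]
Hence $\delta_1^2\le r_1^2\le(b+\bar b)^2\le K$, and the induction in Theorem~\ref{th:strong} can start at $k=1$. The bounds \eqref{eq:last} are unchanged, and each bound in \eqref{eq:avg} acquires the additional term $r_0^2/\bar S_k=\Oh(k^{-3})$.

\end{document}
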